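# The optimal information rate of sparse Hopfield networks with robust recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hopfield networks can hold exponentially many memories while correcting errors in a constant fraction of their neurons, but the expander construction that established this guarantees less than 0.01 bits per neuron. We determine what is possible. With $d$ synapses per neuron and integer weights in any fixed range, the optimal number of robustly stored bits per neuron is

$$1-\Big(\frac92+o(1)\Big)\frac{\log_2 d}{d}.$$

The optimum is attained by a network with no hidden neurons and identical inhibitory synapses. It corrects a linear number of adversarial errors in logarithmically many sweeps, whatever the update order. The matching upper bound allows any architecture and holds even if only logarithmically many errors must be corrected. Without error correction the constant is $1/2$, so robustness multiplies the necessary redundancy by nine.

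## Introduction

An associative memory should hold many states, restore each from a corrupted cue, and do so with few connections. In a Hopfield network [1], the same pairwise synapses must both define the memories and correct them. The number of synapses per neuron, or *degree*, therefore limits what can be stored.

A network of $N$ binary neurons with $2^{\alpha N}$ memories has *information rate* $\alpha$. We call the memories *robust* if each attracts every state within Hamming distance $\beta N$, for some $\beta>0$ independent of $N$. All neurons count towards $N$, and logarithms are to base 2.

Hebbian storage of random patterns has vanishing rate [2], as do the clique networks of Hillar and Tran [3] and the modular networks of Fiete, Schwab and Tran [4]. Chaudhuri and Fiete [5] obtained positive rate at bounded degree by implementing expander codes [6]. Their errors are placed on an input layer, and each parity check is computed by a group of hidden neurons. With checks on $z_C$ inputs and at least five checks per input, their guaranteed rate is at most $(z_C-5)/(z_C+5\cdot2^{z_C-1})$. This is below $0.007$ for every $z_C$. Other models with exponential capacity use higher-order interactions [7], or dense connections and many more visible neurons than stored bits [8].

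A separate line of work counts energy minima. Hastings [9] showed that the stable states of a network of degree $d$ have rate at most $1-\Omega(\log d/d)$, and that disjoint inhibitory cliques give $1-(\frac12+o(1))\log d/d$. He also constructed sparse instances with many minima that withstand several simultaneous flips. These results describe the energy landscape rather than recall, and they leave the leading constant open.

Here we find the optimal rate of robust recall at large degree, including that constant. The construction uses overlapping groups of mutually inhibiting neurons, an idea from early analog decoders [10, 11], together with the expansion argument of Sipser and Spielman [6]. The main work lies in showing that no other architecture does better.

## Results

### The rate of robust memory at a given degree

We use the asynchronous dynamics of [5], in which a neuron with zero input tosses a fair coin. A *sweep* updates every neuron once, in any order. A stable state *corrects $r$ errors* if the network reaches it almost surely from every state within distance $r$, for every choice of sweep orders.

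Let $R_\Lambda(d)$ be the supremum of the rates of robust memories in arbitrarily large networks with degree at most $d$, integer weights in $[-\Lambda,\Lambda]$ and real biases. The main result of [5] says that $R_\Lambda(d)>0$ for suitable constants $\Lambda$ and $d$.

**Main theorem.** *For every fixed $\Lambda\ge1$, as $d\to\infty$,*

$$R_\Lambda(d)=1-\Big(\frac92+o(1)\Big)\frac{\log d}{d}.$$

It follows from Theorem 1, with $D=3$ and $k=\lfloor d/3\rfloor+1$, and Theorem 2.

### Three inhibitory pools per neuron

We place each neuron in $D$ random *pools* of size $k$. Neurons that share a pool inhibit each other. The memories are the states with a prescribed number of active neurons in every pool.

**Theorem 1.** *Let $D\in\{3,4\}$ and $k\ge2$. For all large $N$ there is a network with weights in $\{0,-1\}$, degree at most $D(k-1)$, and at least $2^{\alpha N-O_k(1)}$ stable states that each correct $\beta N$ errors, where*

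$$\alpha=1-\frac{D\log(5k)}{2k},\qquad \beta=\Omega(k^{-10}).$$

*Recall takes $O_k(\log N)$ sweeps with probability at least $1-1/N$. For $D=4$ no neuron ever has zero input, so no coins are used.*

The proof is in Supplementary Information (SI) Sections 1 and 2. With 160 synapses per neuron, the fewest that an input neuron has in a regular network of positive guaranteed rate in [5], the rate exceeds $0.77$. With $10^4$ synapses it exceeds $0.99$.

The constant has a simple origin. At degree $d$ there are about $D^2N/d$ pools, and fixing the activity of one costs about $\frac12\log d$ bits. With one pool per neuron, exchanging an active and an inactive member of a pool gives another memory. With two, the same is true of exchanges around a short cycle of pools. Three is the first workable value, and it gives $9/2$.

### No other architecture does better

Call a state an *$r$-minimum* if every other state within distance $r$ has strictly higher energy. Every stable state that corrects $r$ errors is an $r$-minimum (Methods).

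**Theorem 2.** *Fix $\Lambda$ and $\varepsilon>0$, let $d$ be sufficiently large, and let $N\ge d^2$. A network with average degree at most $d$, integer weights in $[-\Lambda,\Lambda]$ and real biases has at most*

$$2^{N(1-(9/2-\varepsilon)\log d/d)}$$

*states that are $(2\log N)$-minima.*

Only the average degree is restricted, so a few highly connected interneurons do not help. Nor does a favorable update order, or lowering the number of errors from $\beta N$ to $2\log N$.

The proof recovers pools from an arbitrary network (SI Sections 3–5). If there are too many minima, the weight matrix of a random subnetwork has low rank after its diagonal is adjusted. A sparse integer matrix of low rank is close to a sum of constant blocks. The exchanges described above then show that almost every neuron lies in three inhibitory blocks, which forces the rank back up.

### The price of error correction

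For stability alone, we find the sharp constant in Hastings's bound at given maximum degree (SI Section 6).

**Theorem 3.** *A network with $N>d$ neurons, degree at most $d$ and arbitrary real weights has at most $2^{N(1-(1/2-o(1))\log d/d)}$ stable states, where $o(1)\to0$ as $d\to\infty$.*

Disjoint inhibitory cliques of size $d+1$ attain this bound [9]. For integer weights in a fixed range, the least redundancy $1-\alpha$ is thus asymptotically nine times larger with robust recall than without it.

## Discussion

Robust memory at bounded degree needs neither hidden neurons nor a low rate. One type of synapse is already optimal to first order among all bounded integer weights.

Several questions remain. For unrestricted real weights, our results place the constant between $1/2$ and $9/2$. If ties are broken adversarially, they place it between $9/2$ and $8$. We have not optimized the correctable fraction $\beta$ or the constant in the recall time, and our bounds on both are poor. Finally, as in [5], the memories form a structured set and cannot be prescribed arbitrarily.

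## Methods

### Hopfield networks

A network has a symmetric weight matrix $W$ with zero diagonal and a bias vector $b$. For $x\in\{0,1\}^N$, the fields and the energy are

$$h_i(x)=b_i+\sum_jW_{ij}x_j,\qquad E(x)=-\tfrac12x^TWx-b^Tx.$$

An update sets $x_i=1$ if $h_i>0$, sets $x_i=0$ if $h_i<0$, and otherwise sets $x_i$ by a fair coin. A state is *stable* if $(2x_i-1)h_i(x)>0$ for all $i$.

Updates never raise the energy, and a flip into a stable state strictly lowers it. So a stable state that can be reached from everywhere within distance $r$ is an $r$-minimum. For $r\ge1$, every $r$-minimum is stable.

### Results used in the proofs

We write $H$ for entropy, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**(A)** (Ferber, Jain and Zhao [12, Theorem 1.11].) Split the $N$ columns of a real matrix $B$ into an even number $\ell$ of classes, with ranks $r_1,\dots,r_\ell$. Any system $Bx=u$ has at most $2^N\ell^{-(r_1+\dots+r_\ell)/(2\ell)}$ solutions in $\{0,1\}^N$.

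**(B)** (Sauer and Shelah [13].) A subset of $\{0,1\}^m$ with more than $\sum_{j<m/3}\binom mj$ elements realizes all patterns on some set of at least $m/3$ coordinates.

**(C)** (Motzkin and Straus [14].) Let $B$ be symmetric with nonzero diagonal entries, and let $w\ge0$ be a nonzero vector. Then $B$ has a diagonal principal submatrix of order at least $(\sum_iw_i)^2/\sum_{(i,j):B_{ij}\ne0}w_iw_j$.

**(D)** (Erdős [15].) If $|w_1|,\dots,|w_m|\ge a>0$ and the $y_j$ are independent fair bits, then $\sum_j w_jy_j$ lies in any given half-open interval of length $a$ with probability at most $m^{-1/2}$.

# Supplementary Information

## 1. Pool networks: construction

Take $D$ independent uniformly random partitions of $N_0=k\lfloor N/k\rfloor$ neurons into pools of size $k$.

**Lemma 1.** *There is $\gamma=\Omega(k^{-9})$ such that, for large $N$, the following hold together with positive probability. Every set $S$ of at most $\gamma N$ of these neurons meets at least $(D-\frac98)|S|$ pools, and at most $6k^2$ pairs of neurons share more than one pool.*

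*Proof.* Fix $S$ of size $s\le\gamma N$ and reveal its $Ds$ pool memberships one at a time. Each lands in a pool already hit with conditional probability at most $2sk/N_0$. More than $9s/8$ such repeats occur with probability at most $2^{4s}(2sk/N_0)^{9s/8}$. Summing over $S$ bounds the failure probability by

$$\sum_{1\le s\le\gamma N}\big[16e\,(2k)^{9/8}(s/N_0)^{1/8}\big]^s.$$

For $\gamma=\frac12(64e)^{-8}(2k)^{-9}$ each bracket is at most $1/4$, so the sum is at most $1/3$. The expected number of pairs sharing two pools is at most $3k^2$, so the second property fails with probability at most $1/2$. ∎

Fix such partitions, and remove one neuron of each exceptional pair from all its pools. The $O_k(1)$ neurons now outside all pools receive bias $-1$ and no synapses. They turn off in the first sweep and affect nothing, so we ignore them.

Let $n_c(y)$ be the number of active neurons of pool $c$ in state $y$. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. For uniform $y$, this gives $H(n_c)\le\frac12\log(5k)$. There are at most $DN/k$ pools, and some value of a random vector always has probability at least $2^{-H}$. Hence there are targets $(t_c)$ such that at least $2^{\alpha N-O_k(1)}$ states satisfy $n_c=t_c$ for all $c$. These are the memories.

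Set $W_{ij}=-1$ when $i\ne j$ share a pool, and $b_i=\sum_{c\ni i}t_c-(D-1)/2$. Since two neurons share at most one pool, expanding the squares shows that

$$2E(y)=\sum_c\big(n_c(y)-t_c\big)^2-\sum_iy_i+\text{const}.\tag{1}$$

A flip changes (1) by an integer congruent to $D+1$ modulo 2. In particular, there are no ties when $D=4$.

## 2. Pool networks: error-correcting dynamics

Fix a memory $x$ and write the current state as $x+z$. Let $S$ be the support of $z$, let $S^-=\{i:z_i=-1\}$, and put $s_c=\sum_{i\in c}z_i$. By (1), twice the excess energy is the integer

$$F=\sum_cs_c^2-|S|+2|S^-|.$$

Restoring a neuron $i\in S$ lowers $F$ by $g_i=2z_i\sum_{c\ni i}s_c-D-z_i$.

**Lemma 2.** *If $|S|\le\gamma N$, then $|S|/4\le F\le5k|S|$, and at least $|S|/(128k)$ neurons of $S$ have $g_i\ge0$.*

*Proof.* In each pool, take the smaller of the number of positive errors and the number of negative errors. Let $\mu$ be the sum of these minima. Then $\mu\le4|S^-|$. In a pool that meets $S$, the minimum is at most the number of errors minus one, so Lemma 1 gives $\mu\le\frac98|S|$. Also

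$$\sum_c s_c^2\ge\sum_c|s_c|=D|S|-2\mu.$$

Therefore $F\ge2|S|-\frac32\mu\ge|S|/4$. The upper bound on $F$ follows from $|s_c|\le k$ and $\sum_c|s_c|\le4|S|$.

By parity, a negative $g_i$ is at most $D-5$. On the other hand,

$$\sum_{i\in S}(g_i+5-D)=2\sum_cs_c^2+(4-2D)|S|+2|S^-|\ge4|S|-\tfrac72\mu\ge\frac{|S|}{16}.$$

Each summand is at most $8k$, and those with $g_i<0$ are nonpositive. The count follows. ∎

*Proof of Theorem 1.* The case $|S|=1$ shows that $x$ is stable. Put $\beta=\gamma/(40k)$ and start with at most $\beta N$ errors. Then $F\le\gamma N/8$ at all times, so $|S|$ never lies in $(\gamma N/2,\gamma N]$. Since $|S|$ changes by one at each flip, it remains at most $\gamma N/2$. Thus Lemma 2 always applies.

It remains to show that $F$ decays. From the state at the start of any sweep, form a *plan* of $K$ rounds. In round $t$, restore a set $I_t$ of pairwise nonadjacent wrong neurons, each with $g_i\ge0$. By Lemma 2 and the degree bound, $I_t$ can contain a fraction $1/(512k^2)$ of the remaining errors. Choose $K=K(k)$ so that at most $|S|/(40k)$ errors survive the plan.

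The plan lowers $F$ by at least $|S|/4-|S|/8$, and each restoration lowers it by between $0$ and $8k$. So at least $|S|/(64k)$ neurons are restored strictly downhill. For each such neuron $v$, let $B_v$ be the ball of radius $K$ about $v$ in the synaptic graph. Its size is at most $B=(4k)^K$.

Give each neuron one coin per sweep, to be used if it meets a tie. With probability at least $2^{-KB}$, for every $t\le K$ and every neuron of $B_v$, the coin in sweep $t$ equals that neuron's planned value after round $t$. We claim that on this event a strictly downhill flip occurs in $B_v$ within $K$ sweeps, whatever their orders.

Suppose not. We show by induction that after sweep $t$, all neurons within distance $K-t$ of $v$ have their planned values. During sweep $t$, a neuron within distance $K-t+1$ that is not in $I_t$ could move only at a tie, and its coin keeps it in place. A neuron of $I_t$ within distance $K-t$ has only such neighbors. It therefore sees its planned field and is restored. This completes the induction. In particular $v$ sees its planned field and flips strictly downhill, a contradiction.

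A strictly downhill flip lowers $F$ by at least one and lies in at most $B$ of the balls. The expected decrease of $F$ over $K$ sweeps is therefore at least $2^{-KB}|S|/(64kB)\ge c_kF$, for some $c_k>0$. Since $F\ge1$ away from $x$, the probability of not having reached $x$ after $jK$ sweeps is at most $5kN(1-c_k)^j$. This gives both almost sure recall and the time bound. ∎

## 3. High capacity forces small fields

Let $\mathcal C$ be a nonempty set of stable states, let $X$ be uniform on $\mathcal C$, and put $\Delta=N-\log|\mathcal C|$. The next lemma counts bits that are forced by other bits, in the manner of [9, 16].

**Lemma 3.** *Suppose the degree is at most $d<N$, and let $1\le\tau\le d$ and $q=\lfloor d/\tau\rfloor$. Call the $q$ indices $j\ne i$ with largest $|W_{ij}|$ the heavy inputs of $i$, and let $a_i$ be the least of these $q$ magnitudes. Then*

$$\mathbb E\,\#\{i:|h_i(X)|>\tau a_i\}\le16d\Delta/\tau.$$

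*Proof.* For a set $Z$ of neurons, put $\sigma_i=\sum_{j\in Z}|W_{ij}|$. Call $i\in Z$ *forced* if its bias plus its input from outside $Z$ exceeds $\sigma_i$ in magnitude. The bits outside $Z$ determine which neurons are forced and, by stability, their values. Hence $H(X)\le N-\mathbb E\,\#\{\text{forced neurons}\}$, and the expected number of forced neurons is at most $\Delta$.

Now include each neuron in $Z$ independently with probability $p=\tau/(8d)$. Given $i\in Z$, a heavy input of $i$ lies in $Z$ with probability at most $1/8$. The other inputs contribute at most $\tau a_i/8$ to $\sigma_i$ in expectation. So $\sigma_i\le\tau a_i/2$ with probability at least $1/2$. In that case $|h_i|>\tau a_i$ implies that $i$ is forced. Thus $p/2$ times the expectation in the lemma is at most $\Delta$. ∎

## 4. From many minima to a matrix of low rank

Call a sequence of symmetric integer $n\times n$ matrices $M$, with a parameter $\kappa\to\infty$ and $n/\kappa\to\infty$, *admissible* if it has the following two properties.

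**(i)** Off-diagonal entries are at most $\Lambda$ in magnitude, every row has $\ell^1$ norm $O(\kappa)$, and there are at most $(1+o(1))n\kappa$ nonzero entries.

**(ii)** Every set $Y$ of $\Omega(n)$ indices has, far enough along the sequence, a subset $Y'$ with $|Y'|\ge|Y|/3$ such that $z^TMz>0$ for every nonzero $z\in\{0,\pm1\}^n$ supported on at most $2\log n$ elements of $Y'$.

Theorem 2 follows from Lemmas 4 and 5.

**Lemma 4.** *If Theorem 2 is false, there is an admissible sequence with $\operatorname{rank}M\le(9-\varepsilon)n/\kappa$ for some $\varepsilon>0$.*

*Proof.* Take counterexamples with $d\to\infty$. Their sets $\mathcal C$ of minima satisfy

$$\Delta\le(9/2-\varepsilon)N\log d/d.\tag{2}$$

At most $\delta N$ neurons have degree above $d/\delta$. Freeze them in their most common joint pattern in $\mathcal C$, absorbing it into the biases. This does not increase $\Delta$, and the average degree is at most $d/(1-\delta)$. Take $\delta$ small and fixed, and rename $N,d,\varepsilon$. We may then assume (2), average degree at most $d$, maximum degree $O(d)$, and $N/d\to\infty$.

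*The fields have little entropy.* Lemma 3 with $\tau=\log^2d$ shows that on average only $O(N/\log d)$ fields exceed $\Lambda\tau$ in magnitude. The field $h_i$ takes $O(d)$ values in $b_i+\mathbb Z$, so

$$H(h_i(X))\le1+\log(2\Lambda\tau+1)+\Pr(|h_i(X)|>\Lambda\tau)\,O(\log d).$$

Hence $\sum_iH(h_i(X))=O(N\log\log d)$.

*A random submatrix has low rank.* Let $T$ be a list of $m=\lceil(N/d)\sqrt{\log d}\,\rceil$ independent uniform neurons, and put $H_T=\sum_{t\in T}H(h_t(X))$. Then $\mathbb EH_T=o(N\log d/d)$. For each $T$, there is a family $\mathcal C_T\subseteq\mathcal C$ of size at least $2^{N-\Delta-H_T}$ on which all the fields $h_t$, $t\in T$, are constant.

Choose an even integer $\ell\sim d/\log^2d$ and put $\kappa=d/\ell$. Color the neurons independently and uniformly with $\ell$ colors, and let $Z$ be the first color class. Apply (A) to the rows of $W$ indexed by $T$, and take expectations:

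$$\tfrac12\log\ell\cdot\mathbb E\operatorname{rank}W_{T,Z}\le\Delta+\mathbb EH_T.$$

By (2),

$$\mathbb E\operatorname{rank}W_{T,Z}\le(9-2\varepsilon+o(1))N/d.\tag{3}$$

*Most rows lie in its span.* The expected increase in rank from one more random row decreases as rows are added. By (3), the next increase is $O(N/(dm))=o(1)$. So for a uniform neuron $i$, the row $W_{i,Z}$ lies in the row span of $W_{T,Z}$ with probability $1-o(1)$.

Call $i$ *good* if $W_{i,Z\setminus\{i\}}$ lies in the row span of $W_{T,Z\setminus\{i\}}$. This is a weaker condition, and it is independent of the event $i\in Z$. The expected number of members of $Z$ that are not good is therefore $o(N/\ell)$.

By Markov's and Chebyshev's inequalities, the following hold with probability $1-o(1)$:

- $|Z|=(1+o(1))N/\ell$ and $\Delta+H_T=o(N/\ell)$.
- $W_{Z,Z}$ has at most $(1+o(1))\kappa N/\ell$ nonzero entries. (The variance of this count is $O(\kappa^2N/\ell)$.)
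- All but $o(N/\ell)$ members of $Z$ are good and have $O(\kappa)$ neighbors in $Z$.

By (3), $\operatorname{rank}W_{T,Z}\le(9-\frac32\varepsilon)N/d$ with probability bounded away from zero. Fix $T$ and $Z$ with all these properties.

*The matrix.* Let $V$ consist of the good members of $Z$ that have $O(\kappa)$ neighbors in $Z$. Restrict $\mathcal C_T$ to its most common pattern outside $V$. The resulting family $\mathcal C'$ has size $2^{(1-o(1))|V|}$. Remove from $V$ the $o(|V|)$ coordinates that are constant on $\mathcal C'$. With $n=|V|$, we have $n/\kappa=(1+o(1))N/d$.

Each $i\in V$ is good, so there is a vector in the row span of $W_{T,V}$ that agrees with $-W_{i,V}$ except possibly in coordinate $i$. Take these vectors as the rows of $M$. Then $M$ is symmetric and has rank at most $(9-\varepsilon)n/\kappa$.

Regard members of $\mathcal C'$ as vectors on $V$. They all have the same fields on $T$, so $M(x-x')=0$ for $x,x'\in\mathcal C'$. Choosing $x_i\ne x'_i$ shows that $M_{ii}$ is an integer of magnitude $O(\kappa)$. This proves (i).

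With the neurons outside $V$ fixed, the energy on $\{0,1\}^V$ equals $\frac12y^TMy$ plus an affine function. Since $Mx$ is constant on $\mathcal C'$, there is a single vector $v$ such that

$$E(x+z)-E(x)=\tfrac12z^TMz+v^Tz\tag{4}$$

whenever $x\in\mathcal C'$ and $x+z\in\{0,1\}^V$.

If $|Y|=\Omega(n)$, then $\mathcal C'$ realizes $2^{(1-o(1))|Y|}$ patterns on $Y$. By (B), it realizes all patterns on some $Y'\subseteq Y$ with $|Y'|\ge|Y|/3$. For $z$ as in (ii), some member of $\mathcal C'$ therefore admits the move $z$, and another admits $-z$. Both moves raise the energy. Adding the two instances of (4) gives $z^TMz>0$. ∎

## 5. Sparse matrices of low rank contain pools

**Lemma 5.** *No admissible sequence has $\operatorname{rank}M\le(9-\varepsilon)n/\kappa$ for a fixed $\varepsilon>0$.*

The cells constructed below play the part of the fat vertices in Hoffman's theory of graphs with bounded least eigenvalue (see [17]). Here they are obtained from a rank bound, with no assumption on the least eigenvalue.

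*Proof.* Suppose that $r=\operatorname{rank}M\le(9-\varepsilon)n/\kappa$. Fix a small $\delta>0$ with $9(1-3\delta)^2>9-\varepsilon$. Implied constants may depend on $\delta$, and we pass to subsequences freely.

**Step 1: cells.** We will discard at most $3\delta n$ indices and find $O(n/\kappa)$ sets of remaining indices, called *cells*, such that:

- each cell has size $\Theta(\kappa)$, and each index lies in $O(1)$ cells;
- distinct cells meet in $o(\kappa)$ indices, uniformly;
- every row of $M$, restricted to the remaining indices, is a linear combination of cell indicators.

Choose $r$ rows that span the row space. For each chosen row $t$ and each nonzero value $u$ in it, call $\{j:M_{tj}=u\}$ an *atom*, labeled by $(t,u)$. By (i) there are $O(n/\kappa)$ atoms, each of size $O(\kappa)$, and every row is a combination of their indicators. For a large constant $L$, at most $\delta n$ indices lie in more than $L$ atoms. Discard them, and remove them from the atoms.

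Let $\phi(\eta)=n^{-1}\sum|a\cap a'|$, summed over pairs of distinct atoms with $|a\cap a'|\ge\eta\kappa$. This function is monotone and at most $L^2$. Pass to a subsequence on which $\phi(1/j)$ converges for every integer $j\ge1$. The limits increase with $j$ and are bounded. So there are a fixed $\eta>0$ and a sequence $\eta'\to0$ with $\phi(\eta')-\phi(\eta)\le\delta$ eventually.

*Link* two atoms if their intersection has size at least $\eta\kappa$. Each atom has $O(1)$ links. Then discard all indices in intersections whose size lies in $[\eta'\kappa,\eta\kappa)$. This loses at most $\delta n$ indices.

For each remaining index, split the atoms containing it into the connected components of the link graph induced on those atoms. For a set $\Gamma$ of atoms, let $c_\Gamma$ be the set of indices for which $\Gamma$ is such a component. The nonempty sets $c_\Gamma$ are the cells.

Each $\Gamma$ that occurs is a connected set of at most $L$ vertices in a graph of bounded degree, so there are $O(n/\kappa)$ cells. Each has size $O(\kappa)$, and each index lies in at most $L$ of them. On the remaining indices, an atom $a$ is the disjoint union of the cells $c_\Gamma$ with $a\in\Gamma$. If two cells share an index, they lie inside two unlinked atoms containing that index. Their intersection therefore has size below $\eta'\kappa$.

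Finally, repeatedly discard all indices of any nonempty cell with fewer than $\delta'\kappa$ remaining members. For a small constant $\delta'$ this loses at most $\delta n$ indices. Restrict $M$ and the cells to what remains.

**Step 2: constant blocks.** Let $A$ be the index-by-cell incidence matrix and $K$ the diagonal matrix of cell sizes. Put $Q=AK^{-1}A^T$, and let $P$ be the orthogonal projection onto the column space of $A$.

The matrix $J=K^{-1/2}A^TAK^{-1/2}-I$ has nonnegative entries of size $o(1)$ and row sums $O(1)$. Hence $\|J\|_F^2=o(n/\kappa)$ and $\|J\|=O(1)$. The matrices $Q$ and $I+J$ have the same nonzero eigenvalues, so $\|Q-P\|_F\le\|J\|_F$ and $\|Q\|=O(1)$. We also have $PM=MP=M$ and $\|M\|=O(\kappa)$. The identity $M-QMQ=(P-Q)M+QM(P-Q)$ now gives

$$\|M-QMQ\|_F^2=o(n\kappa).\tag{5}$$

Write $QMQ=A\widehat GA^T$, where $\widehat G=K^{-1}A^TMAK^{-1}$. The entry $\widehat G_{cc'}$ is the mean of $M$ on $c\times c'$. The matrix $\widehat G$ has rank at most $r$, and its rows have $\ell^1$ norm $O(1)$.

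The mean of $|(A\widehat GA^T)_{ij}-\widehat G_{cc'}|$ over $c\times c'$ is at most

$$\sum_{(e,e')\ne(c,c')}\frac{|c\cap e|}{|c|}\,\frac{|c'\cap e'|}{|c'|}\,|\widehat G_{ee'}|\le\xi,$$

where $\xi=o(1)$ uniformly. Indeed, in the terms with $e'\ne c'$ the second fraction is $o(1)$, the sum of $|\widehat G_{ee'}|$ over $e'$ is $O(1)$, and the first fractions sum to at most $L$. The terms with $e\ne c$ are symmetric.

Let $u_{cc'}$ be the root mean square of $M-QMQ$ on $c\times c'$. By (5), $\sum u_{cc'}^2=o(n/\kappa)$. Round $\widehat G$ entrywise to a nearest symmetric integer matrix $G$. Since $M$ has integer entries,

$$|G_{cc'}-\widehat G_{cc'}|\le\min\{u_{cc'}+\xi,\ |\widehat G_{cc'}|\}.$$

The square of the left side is thus at most $4u_{cc'}^2+2\xi|\widehat G_{cc'}|$. Summing gives

$$\|G-\widehat G\|_F^2=o(n/\kappa).\tag{6}$$

Moreover $|G_{cc'}|\le2|\widehat G_{cc'}|$, so each row of $G$ has $O(1)$ nonzero entries.

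Put $\Theta=M-AGA^T$. From (5), (6) and $\|A\|^2=O(\kappa)$ we get $\|\Theta\|_F^2=o(n\kappa)$. Being an integer matrix, $\Theta$ has $o(n\kappa)$ nonzero entries. Its rank is $O(n/\kappa)$. If it has $n_1$ nonzero diagonal entries, applying (C) to those indices with unit weights gives $n_1^2\le O(n/\kappa)\cdot o(n\kappa)$. So $n_1=o(n)$.

Call cells $c,c'$ *partners* if $G_{cc'}\ne0$, allowing $c=c'$. Call $c$ *positive* if $G_{cc}>0$. An index $i$ is *regular* if $\Theta_{ii}=0$ and no two distinct cells containing $i$ are partners or have a common partner. Only $O(n/\kappa)$ pairs of distinct cells are related in this way, and each pair meets in $o(\kappa)$ indices. So all but $o(n)$ remaining indices are regular. For regular $i$,

$$M_{ii}=\sum_{c\ni i}G_{cc}\le\sum_{\text{positive }c\ni i}G_{cc}.\tag{7}$$

A pair $(i,j)$ of regular indices is *clean* if $\Theta_{ij}=0$ and at most one choice of $c\ni i$, $c'\ni j$ gives partners. For a clean pair, $M_{ij}$ equals that entry $G_{cc'}$, or zero if there is no such choice.

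Only $o(n\kappa)$ pairs are unclean. To see this, fix a regular $i$. Two choices must use different cells $c'$, since no two cells of $i$ have a common partner. So $j$ lies in two of the $O(1)$ partners of the cells of $i$, which leaves $o(\kappa)$ possibilities.

**Step 3: all but $o(n)$ regular indices lie in at least three positive cells.** Otherwise, for some $\nu\in\{0,1,2\}$, there is a set $Y$ of $\Omega(n)$ regular indices that each lie in exactly $\nu$ positive cells. By (ii), after shrinking $Y$ we may assume that $z^TMz>0$ for every nonzero $z\in\{0,\pm1\}^Y$ with support of size at most $2\log n$.

If $\nu=0$, then (7) gives $M_{ii}\le0$, a contradiction.

If $\nu=1$, then by Cauchy–Schwarz $\Omega(n\kappa)$ pairs of distinct members of $Y$ share their positive cell. Some such pair $(i,j)$ is clean. By (7), $M_{ii}+M_{jj}-2M_{ij}\le0$, again a contradiction.

If $\nu=2$, regard the positive cells as vertices and the members of $Y$ as edges. Say that two edges *conflict* if they form an unclean pair, or if they are vertex-disjoint and $M_{ij}\ne0$. Parallel edges are unclean, so they conflict.

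For a small constant $p$, keep each vertex independently with probability $p$. Then keep each edge between kept vertices independently with probability $p^{-3/2}/\kappa$. The expected numbers of kept edges and kept vertices are $p^{1/2}|Y|/\kappa$ and $O(pn/\kappa)$. By (i), the expected number of conflicts among kept edges is at most

$$O(n\kappa)\,\frac{p^4p^{-3}}{\kappa^2}+o(n\kappa)\,\frac{p^{-3}}{\kappa^2}=O(pn/\kappa)+o(n/\kappa).$$

For small enough $p$, some outcome therefore has more edges than the number of conflicts plus four times the number of vertices.

Delete one edge from each conflict. What remains is a simple graph with more than four edges per vertex. It has a bipartite subgraph with more than two edges per vertex, and hence a bipartite subgraph of minimum degree at least three. Breadth-first search in that subgraph finds an even cycle of length at most $2\log n$.

Let $z$ alternate between $+1$ and $-1$ on the edges of this cycle and vanish elsewhere. Consecutive edges meeting at $c$ have $M_{ij}=G_{cc}$, and all other pairs of distinct edges have $M_{ij}=0$. By (7),

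$$z^TMz=\sum_{\text{edges }i}M_{ii}-2\sum_{\text{vertices }c}G_{cc}\le0.$$

This contradiction completes Step 3.

**Step 4: counting.** For a positive cell $c$, let $w_c$ be its number of regular members. By Step 3,

$$\sum_c w_c\ge3(1-3\delta-o(1))n.$$

Consider $\sum w_cw_{c'}$ over ordered pairs of positive partners. It counts each clean pair $(i,j)$ at most once, and only if $M_{ij}\ne0$. It counts each unclean pair at most $L^2$ times. By (i), the sum is at most $(1+o(1))n\kappa$.

By (C), there is a set $\mathcal I$ of positive cells on which $G$ is diagonal, with

$$|\mathcal I|\ge\big(9(1-3\delta)^2-o(1)\big)\,n/\kappa.$$

The kernel of $\widehat G_{\mathcal I,\mathcal I}$ has dimension at least $|\mathcal I|-r$. The diagonal entries of $G_{\mathcal I,\mathcal I}$ are at least one, so $(G-\widehat G)_{\mathcal I,\mathcal I}$ sends each unit vector in this kernel to a vector of norm at least one. By (6), $|\mathcal I|-r\le o(n/\kappa)$. This contradicts the choice of $\delta$, and proves Lemma 5 and Theorem 2. ∎

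## 6. Stable states with real weights

*Proof of Theorem 3.* Let $\mathcal C$ be the set of all stable states. We may assume that it is nonempty and that $\Delta\le N\log d/d$. Use the notation of Lemma 3 with $\tau=\log^2d$. Call $t$ *small* in state $y$ if $|h_t(y)|\le\tau a_t$. On average $(1-o(1))N$ neurons are small in $X$, and by stability they all have $a_t>0$.

Give the neurons independent uniform labels in $[0,1]$. When $a_t>0$, call a heavy input $j$ of $t$ *fresh* if $t$ has the least label among the neighbors of $j$. Put $L=\sqrt{\log d}$. Let $T$ be the set of neurons with $a_t>0$, label at most $L/d$, and at least $q/\tau$ fresh inputs.

Given that $t$ has label $u$, the expected fraction of its heavy inputs that are fresh is at least $(1-u)^{d-1}$. So whenever $a_t>0$,

$$\Pr(t\in T)\ge\int_0^{L/d}\big((1-u)^{d-1}-1/\tau\big)\,du=\frac{1-o(1)}d.$$

Let $m(y)$ count the members of $T$ that are small in $y$. Averaging over $X$ and the labels gives $\mathbb Em(X)\ge(1-o(1))N/d$. Also $\mathbb E|T|\le LN/d$.

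Now fix the labels, let $y$ be uniform on $\{0,1\}^N$, and examine $T$ in increasing order of labels. The fields of earlier members do not involve the fresh inputs of $t$. By (D), the conditional probability that $t$ is small is at most

$$\pi=(2\tau+1)(q/\tau)^{-1/2}=d^{-1/2+o(1)}.$$

It follows that $\mathbb E_y\,\pi^{-m(y)}\le2^{|T|}$. Restricting this average to $\mathcal C$ and applying Jensen's inequality gives

$$\Delta\ge\log(1/\pi)\,\mathbb E_X m(X)-|T|.$$

Averaging over the labels yields $\Delta\ge(\frac12-o(1))N\log d/d$. ∎
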